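# Positive curvature along the steps forces linear convergence of Hestenes–Stiefel-type methods on C² functions under accurate line searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojari and Eslahchi deduce the convergence of a family of three-term conjugate gradient methods from the inequality $s_k^Ty_k\ge\mu\|s_k\|^2$, imposed only along the steps. In this paper, it is shown that this inequality can also force a linear rate. Let $f$ be a $C^2$ function with a bounded level set, and let $\kappa$ be a condition number read off from the run. If every Wolfe step reduces the directional derivative to at most $1/(200\kappa)$ of its initial size, the iterates converge R-linearly. No convexity, nondegeneracy, error bound or restart is needed. The result also covers the Hestenes–Stiefel, Dai–Liao, Hager–Zhang and memoryless BFGS directions, as long as they are descent directions. For asymptotically exact searches, the exact worst-case rate is found. Examples show that $C^2$ cannot be weakened to a Lipschitz gradient, and that the order $1/\kappa$ of the accuracy is sharp for every member of the Bojari–Eslahchi family.

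*2020 Mathematics Subject Classification.* 90C30, 90C26, 65K05.

*Keywords.* Conjugate gradient method, Nonconvex optimization, Curvature inequality, Linear convergence, Weak Wolfe–Powell line search.

## 1. Introduction

Consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ by an iteration $x_{k+1}=x_k+s_k$, where $s_k=\alpha_kd_k$ and $\alpha_k>0$. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. Along a descent direction $d_k$, the weak Wolfe–Powell (WWP) conditions are

$$f(x_{k+1})\le f(x_k)+\sigma_1g_k^Ts_k,\qquad r_k:=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}\le\sigma_2, \tag{1}$$

where $0<\sigma_1<1/2$ and $\sigma_1<\sigma_2<1$. We call a step *exact* if $r_k=0$.

Up to a positive factor, many conjugate gradient (CG) directions have the form

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\Big(\frac{g_{k+1}^Ty_k}{s_k^Ty_k}-\nu_kc_k\Big)s_k-\lambda_kc_ky_k,\qquad c_k=\frac{g_{k+1}^Ts_k}{s_k^Ty_k}, \tag{2}$$

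with $|\lambda_k|\le1$. Table 1 lists some of them. When all steps are exact, they all coincide with the Polak–Ribière–Polyak (PRP) method.

Table 1: Members of the class (2), where $t_k=\|y_k\|^2/s_k^Ty_k$.

| Method | $\lambda_k$ | $\nu_k$ |
|---|---|---|
| Hestenes–Stiefel (HS) [9] | $0$ | $0$ |
| Dai–Liao [6] | $0$ | constant |
| Hager–Zhang, untruncated [8] | $0$ | $2t_k$ |
| Memoryless BFGS [17], constant scaling $\tau>0$ | $-1$ | $t_k+\tau$ |
| STTCGF family of Bojari and Eslahchi [2], $\tau_1>0$, $\tau_2,\tau_3\ge0$ | $1$ | $(\tau_2t_k+\tau_3)/\tau_1$ |

Such methods can fail on nonconvex functions, even with exact steps [16, 5, 7]. Bojari and Eslahchi [2] point out that their convergence proof uses uniform convexity only through

$$s_k^Ty_k\ge\mu\|s_k\|^2, \tag{3}$$

and they propose a line search meant to enforce (3) on general functions. This suggests a question. Uniform convexity gives a linear rate as well as convergence. *Does the linear rate survive when only (3) is kept?*

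One would expect not, because (3) says nothing about directions in which the method does not step. Steepest descent can zigzag across a flat valley, satisfy (3) with exact steps, and converge sublinearly (Remark 5.6). Accordingly, the arguments of [2, 6, 8] extract only global convergence from (3). The linear rates known to us for CG and limited memory methods assume uniform convexity [10], strong convexity near a cluster point [12], or a Polyak–Łojasiewicz inequality [14].

The closest earlier ideas are the following. For quadratics, curvature tests on Krylov vectors give residual bounds inside Newton-type methods [18, 11]. Carmon et al. [3] obtain either fast progress or evidence of nonconvexity from an accelerated gradient method, by testing pairs of points that need not be consecutive. Our proof perturbs a classical recursion for the Fletcher–Reeves method [16, 1]. To do so, it shows that consecutive gradients are nearly orthogonal, which is the property tested by Powell's restart rule [15].

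Our hypothesis on step $k$ is

$$s_k^Ty_k\ge\mu\|s_k\|^2,\qquad \max\{t_k,|\nu_k|\}\le\Lambda, \tag{4}$$

with constants $\mu,\Lambda>0$, and we put $\kappa=\Lambda/\mu$. For the methods of Table 1 and an $L$-Lipschitz gradient, the first inequality implies the second for some $\Lambda$, since $t_k\le L^2/\mu$. The contributions are as follows.

- For $C^2$ functions with a bounded level set, (4) and $|r_k|\le1/(200\kappa)$ imply R-linear convergence, with a dimension-free bound.
- If moreover $r_k\to0$, the rate is at most $\sqrt{(K-1)/(K+1)}$, where $K$ is the upper limit of $\sec^2\angle(s_k,y_k)$. This rate is attained.
- For STTCGF and memoryless BFGS, a line search error of order $1/\kappa$ already permits sublinear convergence.
- If the gradient is only Lipschitz, sublinear convergence is possible even with exact steps.

Section 2 collects algebraic properties of (2). Section 3 proves linear convergence, Section 4 bounds the rate for asymptotically exact searches, and Section 5 gives the examples.

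## 2. The class of CG directions and its properties

A *run* is a finite or infinite sequence generated by (2) in which every $d_k$ is a descent direction and every step satisfies (1). Then $s_k^Ty_k=(1-r_k)|g_k^Ts_k|>0$. For STTCGF, descent is automatic [2, Proposition 2.2]. Put

$$G_k=\|g_k\|,\qquad D_k=-g_k^Td_k,\qquad m_k=D_k/\|d_k\|.$$

Thus $m_k\le G_k$ is the size of the slope of $f$ along $d_k$. For a step satisfying (4), define

$$u_k=\sqrt{\frac{\Lambda}{s_k^Ty_k}}\,s_k,\qquad v_k=\frac{y_k}{\sqrt{\Lambda s_k^Ty_k}},\qquad \bar\nu_k=\frac{\nu_k}{\Lambda}.$$

Then $u_k^Tv_k=1$, $\|u_k\|\le\sqrt\kappa$, $\|v_k\|\le1$ and $|\bar\nu_k|\le1$. In particular, $\kappa\ge1$. Set also

$$e_k=g_{k+1}^Tu_k=-r_km_k\|u_k\|,\qquad \ell_k=y_k^Tu_k=(1-r_k)m_k\|u_k\|. \tag{5}$$

We have $y_k=\ell_kv_k$, and (2) becomes

$$d_{k+1}=-g_{k+1}-\lambda_ke_kv_k+b_ku_k,\qquad b_k=g_{k+1}^Tv_k-\bar\nu_ke_k. \tag{6}$$

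**Proposition 2.1.** *If step $k$ satisfies (4), then*

$$|d_{k+1}^Tv_k|\le2|e_k|,\qquad |D_{k+1}-G_{k+1}^2|\le2|e_k|G_{k+1}+e_k^2, \tag{7}$$

$$\ell_kb_k=G_{k+1}^2-g_{k+1}^Tg_k-\bar\nu_k\ell_ke_k, \tag{8}$$

$$\|d_{k+1}\|^2=\|g_{k+1}+\lambda_ke_kv_k\|^2-2(1+\lambda_k)b_ke_k+b_k^2\|u_k\|^2. \tag{9}$$

*If in addition $|e_k|\le G_{k+1}/25$, then*

$$0.9G_{k+1}^2\le D_{k+1}\le1.1G_{k+1}^2,\quad 0.9G_{k+1}\le\|d_{k+1}\|\le1.08\sqrt\kappa\,G_{k+1},\quad G_{k+1}\le1.2\sqrt\kappa\,m_{k+1}. \tag{10}$$

*Proof.* From (6),

$$d_{k+1}^Tv_k=-(\bar\nu_k+\lambda_k\|v_k\|^2)e_k,\qquad D_{k+1}=G_{k+1}^2+(\lambda_k-1)e_k\,g_{k+1}^Tv_k+\bar\nu_ke_k^2.$$

This gives (7). Identities (8) and (9) follow from (6) and $y_k=\ell_kv_k$ by expansion.

The projection $I-u_kv_k^T$ has norm at most $\|u_k\|\|v_k\|\le\sqrt\kappa$. Hence $\|d_{k+1}\|\le\sqrt\kappa\,(G_{k+1}+2|e_k|)$. Together with (7) and $D_{k+1}\le G_{k+1}\|d_{k+1}\|$, this gives (10). □

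Two consecutive steps are linked through the number

$$\omega_k=|u_{k-1}^Tv_k-u_k^Tv_{k-1}|,$$

which vanishes when $f$ is quadratic.

**Proposition 2.2.** *If steps $k-1$ and $k$ satisfy (4), then*

$$g_{k+1}^Tg_k=(G_k^2-D_k)+r_kD_k+\ell_kX_k,\qquad |X_k|\le|e_{k-1}|+|b_{k-1}|\Big(\frac{2\sqrt\kappa\,|e_{k-1}|}{\|d_k\|}+\omega_k\Big). \tag{11}$$

*Proof.* By (6), $g_k=-d_k-\lambda_{k-1}e_{k-1}v_{k-1}+b_{k-1}u_{k-1}$. Take the inner product with $y_k=\ell_kv_k$ and use $d_k^Ty_k=(1-r_k)D_k$. This yields the identity, with

$$X_k=-\lambda_{k-1}e_{k-1}v_{k-1}^Tv_k+b_{k-1}u_{k-1}^Tv_k.$$

Since $u_k$ is parallel to $d_k$, (7) gives $|u_k^Tv_{k-1}|\le2\sqrt\kappa\,|e_{k-1}|/\|d_k\|$. The bound follows. □

## 3. Linear convergence analysis under accurate WWP steps

In this section, we show that the slopes $m_k$ decay geometrically, and that they control the gradients.

**Assumption 3.1.** *The function $f$ belongs to $C^2(\mathbb R^n)$, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.*

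**Remark 3.2.** We shall use three consequences of (1), (4) and Assumption 3.1.

- If $|r_k|\le1$, then $\mu\|s_k\|^2\le2|g_k^Ts_k|$. Therefore
$$f(x_k)-f(x_{k+1})\ge\tfrac12\sigma_1\mu\|s_k\|^2,\qquad \|s_k\|\le2G_k/\mu. \tag{12}$$
- We have $y_k=A_ks_k$ for the symmetric matrix $A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$. Therefore
$$\omega_k=\frac{|s_{k-1}^T(A_k-A_{k-1})s_k|}{\sqrt{s_{k-1}^Ty_{k-1}\;s_k^Ty_k}}\le\frac{\|A_k-A_{k-1}\|}{\mu}. \tag{13}$$
- If (4) and $|r_k|\le1$ hold for all large $k$, then $s_k\to0$ by (12). The Hessian is uniformly continuous on the convex hull of $\Omega$, so $\omega_k\to0$.

For the rest of this section, let

$$\varepsilon=\frac1{200},\qquad \sigma=\frac\varepsilon\kappa,\qquad M_0=m_0=G_0,\qquad M_k=\max\{m_k,\tfrac12m_{k-1}\}\quad(k\ge1).$$

**Lemma 3.3.** *Suppose that step $k$, and step $k-1$ if $k\ge1$, satisfy (4) and have $|r_j|\le\sigma$. Then:*

1) *$G_k\le1.2\sqrt\kappa\,M_k$ and $M_{k+1}^2\le5\kappa M_k^2$.*

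2) *If $k\ge1$ and $\omega_k\le\sigma$, then $M_{k+1}^2\le\big(1-\frac1{2\kappa}\big)M_k^2$.*

*Proof.* Relations (5)–(11) are preserved when all gradients and directions are multiplied by one positive number, with $u_j,v_j$ fixed. So we may take $M_k=1$. We omit the index $k$ and write $\pm$ for $k\pm1$. By (5),

$$|e_-|\le2\sigma\|u_-\|\le2\sigma\sqrt\kappa,\qquad |e|\le\sigma\|u\|\le\sigma\sqrt\kappa,\qquad \|y\|\le\ell\le1.005\sqrt\kappa\,m.$$

1) The first bound is clear if $k=0$ or $G<1/(4\sqrt\kappa)$. Otherwise $|e_-|\le1/(100\sqrt\kappa)\le G/25$, and (10) gives it. Then $m_+\le G_+\le G+\|y\|\le2.205\sqrt\kappa$, which gives the second bound.

2) Since $m^2/4\le1/2\le1-1/(2\kappa)$, it suffices to bound $m_+$, and we may assume $m_+^2>1/2$. From $m_+\le G+\|y\|\le2.005\sqrt\kappa\,G$ we get $G\ge1/(4\sqrt\kappa)$. Hence $|e_-|\le G/25$, and (10) holds for $G,D,d$.

We first estimate $g_+^Tg$. By (6) and (10),

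$$|b_-|\le1.04G\le1.25\sqrt\kappa,\qquad |b_-|\|u_-\|\le\|d\|+1.04G\le2.2\|d\|.$$

Thus $|b_-e_-|\le4.4\sigma\|d\|$, and (11) gives $|X|\le(2+8.8+1.25)\sigma\sqrt\kappa$. So $|\ell X|\le12.2\varepsilon$. Moreover, $|G^2-D|\le2.04|e_-|G\le4.9\varepsilon$ and $|rD|\le1.6\varepsilon$. Therefore

$$|g_+^Tg|\le19\varepsilon. \tag{14}$$

It follows that $G_+^2=\|y\|^2-G^2+2g_+^Tg\le1.21\kappa$, so $|e|G_+\le1.1\varepsilon$. Using (7) and $G_+^2>1/2$, we obtain

$$|D_+-G_+^2|\le2.3\varepsilon,\qquad 0.48\le D_+\le1.3\kappa.$$

By (8) and (14), $\ell b\ge D_+-22.4\varepsilon>0$. Put $W=b\|u\|$. Since $\ell\le(1+\sigma)\|u\|$,

$$W\ge(1-\sigma)(D_+-22.4\varepsilon)\ge D_+-24\varepsilon>4\varepsilon.$$

Also $|be|\le\varepsilon W$. Now (9) yields

$$\begin{aligned}\|d_+\|^2&\ge D_+-4.5\varepsilon+W(W-4\varepsilon)\\&\ge(1-10\varepsilon)D_++(D_+-28\varepsilon)^2\\&\ge D_+^2+0.67D_+.\end{aligned}$$

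Finally, $|e|\le\varepsilon\le G_+/25$, so (10) also holds for $G_+,D_+,d_+$. Dividing by $\|d_+\|^2$ gives

$$1\ge m_+^2+\frac{0.67\cdot0.9}{1.08^2\,\kappa}\ge m_+^2+\frac1{2\kappa}.\qquad□$$

**Theorem 3.4.** *Let Assumption 3.1 hold. Choose $\delta>0$ such that $\|\nabla^2f(x)-\nabla^2f(x')\|\le\mu/(200\kappa)$ whenever $x,x'$ lie in the convex hull of $\Omega$ and $\|x-x'\|\le2\delta$. Put*

$$J=\frac{4\,(f(x_0)-\min f)}{\sigma_1\mu\delta^2}.$$

1) *If steps $0,\dots,N$ of a run satisfy (4) and $|r_k|\le1/(200\kappa)$, then*

$$\|g_k\|^2\le(10\kappa)^{J+2}\Big(1-\frac1{2\kappa}\Big)^k\|g_0\|^2,\qquad 0\le k\le N. \tag{15}$$

2) *If an infinite run satisfies these two conditions for all large $k$, then $x_k$ converges to a stationary point $x_*$, and*

$$\|g_k\|+\|x_k-x_*\|=O\big((1-\tfrac1{2\kappa})^{k/2}\big).$$

*Proof.* 1) By (12), at most $J/2$ steps are longer than $\delta$. If $k\ge1$ and $\|s_{k-1}\|,\|s_k\|\le\delta$, then $\omega_k\le\sigma$ by (13), and part 2 of Lemma 3.3 applies. There are at most $J+1$ other indices. At each of them,

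$$M_{k+1}^2\le5\kappa M_k^2\le10\kappa\Big(1-\frac1{2\kappa}\Big)M_k^2.$$

Multiplying these estimates and using $G_k^2\le1.44\kappa M_k^2$ gives (15).

2) By Remark 3.2, $\omega_k\le\sigma$ for all large $k$, so Lemma 3.3 gives the bound on $g_k$. By (12), the steps decay at the same rate, which gives the rest. □

**Remark 3.5.** As long as the hypotheses of part 1 hold, the gradient is reduced by a factor $\epsilon$ once

$$k\ge4\kappa\ln(1/\epsilon)+2\kappa(J+2)\ln(10\kappa).$$

If the Hessian is $H$-Lipschitz, one can take $\delta=\mu/(400\kappa H)$. The constant $J$ may be large, but it involves neither $\epsilon$ nor $n$. The usual argument from (3), through Zoutendijk's condition, gives only $O(\epsilon^{-2})$ iterations.

Theorem 3.4 also yields a statement with no curvature hypothesis: a slow run must contain nearly flat steps.

**Corollary 3.6.** *Let Assumption 3.1 hold. Consider an infinite run of a method in Table 1 with $r_k\to0$, or of PRP with exact steps. Then either $x_k$ converges R-linearly to a stationary point, or $\liminf s_k^Ty_k/\|s_k\|^2=0$.*

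*Proof.* If the lower limit is positive, then (3) holds for some $\mu>0$. The Hessian is bounded on the convex hull of $\Omega$, so $t_k$ and $\nu_k$ are bounded. Apply part 2 of Theorem 3.4. □

## 4. The rate under asymptotically exact line searches

When $r_k\to0$, the rate is governed by the angle between $s_k$ and $y_k$ alone.

**Theorem 4.1.** *Let Assumption 3.1 hold. Suppose that an infinite run satisfies (4) for all large $k$, and that $r_k\to0$. Then*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\sqrt{\frac{K-1}{K+1}},\qquad\text{where}\quad K=\limsup_{k\to\infty}\frac{\|s_k\|^2\|y_k\|^2}{(s_k^Ty_k)^2}\le\kappa. \tag{16}$$

*Proof.* Fix $\varrho$ with $\sqrt{(K-1)/(K+1)}<\varrho<1$. Put $C=3\sqrt\kappa$ and $\eta=(\varrho/C)^3$. All indices below are large. By (5), $G_{k+1}\le CG_k$. Call $k$ *regular* if $G_k\ge\eta G_{k-1}$, and write $\chi_k=m_k^2/G_k^2$.

Let $k$ be regular. Then $e_{k-1}=o(G_k)$, so (10) applies and $1/(1.44\kappa)\le\chi_k\le1$. Since $\omega_k\to0$, (7) and (11) give $g_{k+1}^Tg_k=o(G_k^2)$.

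If $k+1$ is regular too, then $G_{k+1}$ and $G_k$ are comparable, and (7)–(9) give

$$D_{k+1}\sim G_{k+1}^2,\qquad m_kb_k\|u_k\|\sim G_{k+1}^2,\qquad \|d_{k+1}\|^2\sim G_{k+1}^2+G_{k+1}^4/m_k^2.$$

Hence $m_{k+1}^{-2}\sim m_k^{-2}+G_{k+1}^{-2}$, which is the Fletcher–Reeves recursion in asymptotic form. In addition, (5) gives

$$\|u_k\|^2\|v_k\|^2\sim\frac{\|y_k\|^2}{m_k^2}\sim\frac{G_k^2+G_{k+1}^2}{m_k^2}.$$

The left side is the quotient that defines $K$. Consequently,

$$\frac{m_{k+1}^2}{m_k^2}=1-\chi_{k+1}+o(1),\qquad \frac1{\chi_k}+\frac1{\chi_{k+1}}\le K+1+o(1). \tag{17}$$

The second relation implies $\sqrt{\chi_k\chi_{k+1}}\ge2/(K+1)-o(1)$, so

$$(1-\chi_k)(1-\chi_{k+1})\le\big(1-\sqrt{\chi_k\chi_{k+1}}\big)^2\le\Big(\frac{K-1}{K+1}\Big)^2+o(1).$$

Thus $m_{k+1}\le\varrho^2m_{k-1}$ whenever $k-1,k,k+1$ are regular. We iterate this inequality, and use $G_j\le CG_{j-1}$ if one step is left over. This shows that

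$$G_j\le C^2\varrho^{\,j-i-2}G_{i+1}\qquad\text{if } j>i \text{ and } i+1,\dots,j\text{ are regular}. \tag{18}$$

If all large indices are regular, (18) gives $G_j=O(\varrho^j)$. Otherwise, let $i$ be the last irregular index with $i\le j$. Then $G_i\le\eta G_{i-1}$ and $G_{i+1}\le C\eta G_{i-1}$. By (18) and the choice of $\eta$,

$$G_j\le\varrho^{\,j-i+1}G_{i-1},$$

and this also holds for $j=i$. Induction again gives $G_j=O(\varrho^j)$. Letting $\varrho$ decrease proves (16). □

## 5. Sharpness results

In this section, we prescribe the steps and gradients first, and fit a function to them afterwards. This approach goes back to Powell [16]. Mascarenhas [13] combined it with Whitney's extension theorem.

**Lemma 5.1.** *Let $s_k\ne0$ and $g_k$, $k\ge0$, be vectors with $\sum\|s_k\|<\infty$ and $g_k\to0$. Put $x_k=-\sum_{j\ge k}s_j$ and $y_k=g_{k+1}-g_k$. Suppose that the $x_k$ are distinct and nonzero, and that*

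$$\sum_{i=k}^{j-1}\|s_i\|\le C\|x_j-x_k\|\qquad(j>k\ge k_0). \tag{19}$$

*If $y_k=O(\|s_k\|)$, there is a coercive function $f$ with Lipschitz gradient such that*

$$\nabla f(x_k)=g_k,\qquad f(x_{k+1})-f(x_k)=\tfrac12(g_k+g_{k+1})^Ts_k\qquad(k\ge0). \tag{20}$$

*If $y_k-As_k=o(\|s_k\|)$ for a symmetric matrix $A$, then $f$ can be taken in $C^2$.*

*Proof.* Take $A=0$ in the first case. Define

$$z_k=g_k-Ax_k,\qquad \varphi_k=-\tfrac12\sum_{i\ge k}(z_i+z_{i+1})^Ts_i,\qquad \eta_k=\sup_{i\ge k}\frac{\|y_i-As_i\|}{\|s_i\|},$$

and let $x_\infty,z_\infty,\varphi_\infty$ be zero. For $k_0\le k<j\le\infty$, (19) shows that any two of $z_k,\dots,z_j$ differ by at most $C\eta_k\|x_j-x_k\|$. Hence, for $l\in\{k,j\}$,

$$|\varphi_j-\varphi_k-z_l^T(x_j-x_k)|\le C^2\eta_k\|x_j-x_k\|^2.$$

The finitely many earlier points are isolated.

We use the following form of Whitney's theorem. Let values and gradients be given on a compact set, with gradient differences $O(\|x-x'\|)$ and first-order Taylor remainders $O(\|x-x'\|^2)$. Then they extend to a function on $\mathbb R^n$ with Lipschitz gradient [19, Chapter VI]. If both estimates hold uniformly with $o$ in place of $O$, they extend to a $C^2$ function [20].

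So the data $(\varphi_k,z_k)$ extend to a function $\varphi$ of the required smoothness, and $\varphi(x)+\frac12x^TAx$ satisfies (20). A smooth cutoff changes this function to $\|x\|^2$ far from the points $x_k$. □

**Remark 5.2.** The examples share four elementary facts.

- Under (20), the conditions (1) read $2\sigma_1-1\le r_k\le\sigma_2$. They hold whenever $|r_k|$ is small.
- Condition (19) makes the points $x_k$, $k\ge k_0$, distinct and nonzero. If the earlier steps are exact, their lengths do not affect (2). Adjusting these lengths in reverse order makes all points distinct and nonzero.
- A run may be prescribed from $k=1$, provided that $g_1^Ts_1<0$ and $s_1$ is not parallel to $g_1$. Let $d$ be the positive multiple of $s_1$ with $g_1^Td=-\|g_1\|^2$. Put $z=d+g_1$ and $g_0=-\|g_1\|^2z/\|z\|^2$. Then $z\perp g_1$, a step along $-g_0$ has $r_0=0$, and (2) gives $d_1=d$.
- Call a positive sequence $(\xi_k)$ *slow* if it is summable and $\rho_k:=\xi_{k+1}/\xi_k\to1$. An example is $1/((k+2)\ln^2(k+2))$. By changing finitely many terms, we can make $\sup|\rho_k-1|$ as small as we wish.

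Below, $\mathbb R^2$ is identified with $\mathbb C$, and $\asymp$ means that the ratio lies between two positive constants. The first example is a one-parameter version of the example of Crowder and Wolfe [4].

**Theorem 5.3.** *For every $K>1$ there are a coercive $f\in C^2(\mathbb R^3)$ and an infinite run with exact steps that satisfies (3) and gives equality in (16).*

*Proof.* Let $\rho=\sqrt{(K-1)/(K+1)}$, $\gamma=\sqrt{(1-\rho)/2}$ and $\cos\theta=-\gamma^2$. Then $|1-\rho e^{i\theta}|^2=1+\rho$. In $\mathbb R\times\mathbb C$, put

$$g_k=\rho^k\big(\gamma,\ e^{ik\theta}\big),\qquad s_k=-\rho^k\Big(\frac\gamma{1-\rho},\ \frac{e^{ik\theta}}{1-\rho e^{-i\theta}}\Big).$$

For every integer $k$, substitution gives

$$g_{k+1}^Tg_k=g_{k+1}^Ts_k=0,\qquad s_{k+1}=-g_{k+1}+\rho^2s_k,\qquad y_k=\operatorname{diag}\big((1-\rho)^2,1+\rho,1+\rho\big)s_k.$$

Hence $s_k^Ty_k=G_k^2$ and $g_{k+1}^Ty_k=\rho^2G_k^2$, so (2) holds with $d_k=s_k$. Moreover, $\|s_k\|^2=G_k^2/(1-\rho^2)$ and $\|y_k\|^2=(1+\rho^2)G_k^2$. The quotient in (16) therefore equals $(1+\rho^2)/(1-\rho^2)=K$.

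The first coordinate of $s_k$ is a fixed negative multiple of $\|s_k\|$, which gives (19). Keep the indices $k\ge1$, and apply Remark 5.2 and Lemma 5.1. □

Next, we show that a small line search error lets the iterates spiral around a flat direction without ever stepping along it.

**Theorem 5.4.** *In (2), let $\lambda_k=\lambda\in\{-1,1\}$ and $\nu_k=\nu't_k+\nu''$ with constants $\nu',\nu''\ge0$. Fix the WWP constants, a slow sequence $(\xi_k)$ and $\bar r>0$. There are a coercive $f\in C^2(\mathbb R^3)$ and an infinite run such that:*

1) *$\|g_k\|\asymp\xi_k$, so the convergence is not R-linear.*

2) *$r_k=r$ for all $k\ge1$, where $0<|r|<\bar r$.*

3) *Condition (4) holds for all large $k$, with $|r|\kappa\le\max\{1,\nu'+\nu''/2\}$.*

*Proof.* Extend $\xi_k$ as a constant to negative indices. For a small $h>0$, we seek

$$d_k=s_k=\xi_k\big(-h^{-1/2},\ e^{i\psi_k}\big),\qquad g_k=\xi_k\big(h^{1/2}p_k,\ e^{i\psi_k}w_k\big),\qquad \psi_{k+1}=\psi_k+\theta_k,$$

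with $p_k,\theta_k\in\mathbb R$ and $w_k\in\mathbb C$. Write

$$q_k=\rho_ke^{i\theta_k},\qquad Y_k=\rho_kp_{k+1}-p_k,\qquad Z_k=q_kw_{k+1}-w_k,\qquad T_k=\operatorname{Re}Z_k-Y_k.$$

Then $y_k=\xi_k(h^{1/2}Y_k,\,e^{i\psi_k}Z_k)$ and $s_k^Ty_k=\xi_k^2T_k$. For a real constant $c$, consider the system

$$\begin{aligned}
\beta_k&=\rho_k-h(\rho_kp_{k+1}+\lambda cY_k),\\
q_kw_{k+1}&=\beta_k-q_k-\lambda cZ_k,\\
\rho_kp_{k+1}&=\operatorname{Re}(q_kw_{k+1})-cT_k,\\
(\beta_k+c\nu'')T_k&=h\rho_kp_{k+1}Y_k+\operatorname{Re}(q_kw_{k+1}\overline{Z_k})-c\nu'(hY_k^2+|Z_k|^2).
\end{aligned}\tag{21}$$

The first two equations say that $s_{k+1}=-g_{k+1}+\beta_ks_k-\lambda cy_k$. When $T_k>0$, the third says that $c_k=c$, and the fourth says that $\beta_k$ is the coefficient of $s_k$ in (2).

*Solving the system.* Let $\mathcal X$ be the Banach algebra of bounded real sequences on $\mathbb Z$ that have a limit at $+\infty$. System (21) is a smooth equation for $(\beta,\operatorname{Re}w,\operatorname{Im}w,p,\theta)\in\mathcal X^5$, with parameters $(h,c,\rho)\in\mathbb R^2\times\mathcal X$.

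At $(h,c,\rho)=(0,0,1)$, the derivative of the first three equations in $(\beta,w,p)$ is block triangular and invertible. These equations give

$$\beta_k=1,\qquad w_{k+1}=e^{-i\theta_k}-1,\qquad p_{k+1}=1-\cos\theta_k.$$

The fourth equation then reduces to

$$1+\cos\theta_{k-1}-3\cos\theta_k+\cos(\theta_{k-1}+\theta_k)=0.$$

It is solved by $\theta_k=\pi/2$. Its derivative there is the map $(\dot\theta_k)\mapsto(3\dot\theta_k-\dot\theta_{k-1})$, which is invertible on $\mathcal X$.

By the implicit function theorem, (21) has a solution for all $(h,c,\rho)$ near $(0,0,1)$. It depends continuously on these parameters and is uniformly close to

$$\beta_k=1,\qquad w_k=-1-i,\qquad p_k=1,\qquad \theta_k=\pi/2,\qquad T_k=2.$$

In particular, $g_k^Ts_k=\xi_k^2(\operatorname{Re}w_k-p_k)<0$, the vector $s_k$ is not parallel to $g_k$, and $G_k\asymp\xi_k$.

*Choosing $c$.* Denote limits at $+\infty$ by omitting the index, and put $a=2-2\cos\theta$. Then $p$ is close to $1$ and $a$ is close to $2$. The continuous function $c\mapsto hp+\lambda ca$ is positive at $c=0$ and negative at $c=-\lambda h$. Choose $c$ to be a zero between these values.

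Since $\rho_k\to1$, we have $Y=0$ and $Z=(q-1)w$, where $q=e^{i\theta}$. The first equation of (21) gives $\beta=1+\lambda ca$. Multiply the second by $q-1$ and use $(q-1)^2=-aq$. This gives

$$\big(q+\lambda c(q-1)\big)Z=(q-1)(\beta-q)=\big(q+\lambda c(q-1)\big)a.$$

As $c$ is small, $Z=a$. Hence $y_k-\operatorname{diag}(0,a,a)s_k=o(\|s_k\|)$.

*Conclusion.* As before, the first coordinate of $s_k$ gives (19). For $k\ge1$, we have $r_k=r=c/(c-1)$, which is nonzero and tends to $0$ with $h$. Remark 5.2 and Lemma 5.1 provide the function and the run. Finally,

$$\frac{s_k^Ty_k}{\|s_k\|^2}\to\frac{ah}{1+h},\qquad t_k\to a,\qquad |c|=\frac{hp}a.$$

So (4) holds for large $k$ with any $\kappa>\kappa_*:=\max\{1,\nu'+\nu''/a\}(1+h)/h$. As $(h,\rho)\to(0,1)$,

$$|r|\kappa_*\to\tfrac12\max\{1,\nu'+\nu''/2\}.$$

This proves part 3. □

For the parameters $(\tau_1,\tau_2,\tau_3)=(0.7,0.2,0.75)$ used in [2], we have $\nu'+\nu''/2<1$. For that method, therefore, the accuracy $1/(200\kappa)$ forces linear convergence and the accuracy $1/\kappa$ does not.

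The last example shows that the continuity of the Hessian matters. Planar orbits fixed by conjugacy also appear in the nonconvergence examples of [16, 5, 7].

**Theorem 5.5.** *For every slow sequence $(\xi_k)$ there are a coercive $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient and an infinite run with exact steps such that (3) holds and $\|g_k\|\asymp\xi_k$.*

*Proof.* We may assume $\sup|\rho_k-1|\le\pi/24$. Put $\theta_{-1}=\pi/2$ and define $\theta_k\in(0,\pi)$ by

$$\cot\theta_k=\frac{\rho_k-\cos\theta_{k-1}}{\sin\theta_{k-1}}. \tag{22}$$

If $\theta_{k-1}\in[\pi/6,\pi/2]$, then $|\theta_k-(\pi-\theta_{k-1})/2|\le2|\rho_k-1|$. Hence all $\theta_k$ lie in that interval, and $\theta_k\to\pi/3$. Let $\psi_{-1}=-\pi/2$, $\psi_{k+1}=\psi_k+\theta_k$, and

$$g_k=-i\xi_ke^{i\psi_{k-1}},\qquad s_k=\xi_k\big(1+40\max\{\cos\psi_k,0\}\big)e^{i\psi_k}.$$

The inner product of $g_k$ with $e^{i\psi}$ is $-\xi_k\sin(\psi-\psi_{k-1})$. Thus $s_0$ points along $-g_0$, every $s_k$ is an exact descent step, and $s_k^Ty_k\ge\|s_k\|^2/82$.

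Equation (22) is equivalent to $s_{k+1}^Ty_k=0$. After an exact step, (2) also produces a descent direction orthogonal to $y_k$. In the plane there is only one such ray, so $s_{k+1}$ is a positive multiple of $d_{k+1}$.

Clearly $y_k=O(\|s_k\|)$. It remains to check (19) for large $k$.

For at most four consecutive steps, project on the direction with angle $(\psi_k+\psi_{j-1})/2$. Every step makes an angle of at most $\pi/2+o(1)$ with it, and one makes an angle of at most $\pi/6+o(1)$. The displacement is thus at least $\xi_k/2$, while the total length is $O(\xi_k)$.

A longer string splits into blocks of five to nine steps. In a block starting at index $l$, some step has $\cos\psi\ge1/2-o(1)$, and so has real part at least $(10.5-o(1))\xi_l$. Each other step has real part at least $-(1+o(1))\xi_l$. The block therefore advances by at least $2\xi_l$ along the real axis, and its length is $O(\xi_l)$.

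This proves (19). Remark 5.2 and Lemma 5.1 complete the proof. □

**Remark 5.6.** Theorem 3.4 has no analogue for steepest descent. For a slow sequence, take $g_k=\xi_k(1,(-1)^k)$ and $s_k=-g_k$. Then $r_k=0$, $s_k^Ty_k=\|s_k\|^2$ and $y_k-\operatorname{diag}(0,2)s_k=o(\|s_k\|)$. Lemma 5.1 realizes these sublinearly convergent iterates on a coercive $C^2$ function.

## 6. Conclusion

In this paper, we asked how much of uniform convexity is retained by the inequality (3) for the class (2).

- On $C^2$ functions with a bounded level set, condition (4) and WWP steps with $|r_k|\le1/(200\kappa)$ force R-linear convergence to a stationary point.
- Under the same assumptions and $r_k\to0$, the exact worst-case rate is $\sqrt{(K-1)/(K+1)}$.
- The order $1/\kappa$ of the accuracy is sharp for STTCGF and for memoryless BFGS with constant scaling. We have not determined the best constant, nor the sharp order for the two-term methods.
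- The conclusion fails for functions that have only a Lipschitz gradient, and it fails for steepest descent.
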